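\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\Vec}[1]{\boldsymbol{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\QED}{\hfill QED\medskip}
\newcommand{\Proof}{\noindent Proof. }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Numbers of Distinct Coalitions in Trading Transforms\\
of Non-weighted Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple game is non-weighted exactly when it has a certificate, that is,
a trading transform that turns winning coalitions into losing ones.
Kawana and Matsui (2021) obtained a certificate from a basic feasible
solution of a linear system. For $n$ players, it contains at most $n+2$
distinct coalitions, and its size is at most $\alpha_{n+1}$, the largest
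determinant of a 0--1 matrix of order $n+1$. We ask how many distinct
coalitions are needed to come within a factor $\rho$ of the smallest
certificate of the given game.

We show that the worst-case number is $(\frac12+o(1))\,n\log_2 n$ when
$1\le\rho<2$, and that it is
\[
 (1+o(1))\left(n+\frac{\ln(\alpha_{n+1}/\rho)}{\ln\ln\rho}\right)
\]
throughout the range $n^5\le\rho\le\alpha_{n+1}$.
The range $2\le\rho<n^5$ is left open.

In particular, no linear number of distinct coalitions guarantees a
polynomial factor. We also find monotone games that have a certificate of
size $O(n\ln^2 n)$, although every certificate obtained from a basic
feasible solution has size at least $\alpha_{n+1}^{1-o(1)}$.
\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players. A {\em simple game} $G=(N,{\cal W})$
specifies a family ${\cal W}\subseteq 2^N$ of {\em winning} coalitions.
The other coalitions are {\em losing} and form the family ${\cal L}$.
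We call $G$ {\em monotone} if $\emptyset$ loses, $N$ wins, and supersets
of winning coalitions win. We call $G$ {\em weighted} if
${\cal W}=\{S\mid\sum_{i\in S}w_i\ge q\}$ for some $\Vec w\in\Real^N$ and
$q\in\Real$. A sequence of coalitions $(X_1,\ldots,X_j;Y_1,\ldots,Y_j)$,
with $j\ge1$ and repetitions allowed, is a {\em trading transform} of
{\em size} $j$ if each player occurs equally often in its two halves.
It is a {\em certificate} if every $X_i$ wins and every $Y_i$ loses.

A game is non-weighted if and only if it has a
certificate~\cite{Elgot,TZ92}. Let $\tau(G)$ be the smallest size of one.
Improving a bound of Gvozdeva and Slinko~\cite{GS}, Kawana and
Matsui~\cite{KM} proved $\tau(G)\le\alpha_{n+1}$, where $\alpha_{n+1}$ is
the largest determinant of a 0--1 matrix of order $n+1$. It is known that
$\ln\alpha_{n+1}=(\frac12+o(1))\,n\ln n$~\cite{CL}. Recently,
Han~\cite{Han} constructed games with $\tau(G)=\alpha_{n+1}^{1-o(1)}$.

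The certificate in~\cite{KM} is a multiple of a basic feasible solution,
and so it contains at most $n+2$ distinct coalitions. In the extremal games
of~\cite{Han}, all certificates are multiples of a single one, so this
restriction costs nothing. We ask what it costs in general, and how the
cost falls when more coalitions are allowed. For $\rho\ge1$, let
$s(n,\rho)$ be the least $s$ such that every non-weighted game $G$ with $n$
players has a certificate of size at most $\rho\,\tau(G)$ with at most $s$
distinct coalitions. Our main result (Theorem~\ref{main}) is
\begin{align*}
 s(n,\rho)&=(\tfrac12+o(1))\,n\log_2 n && (1\le\rho<2),\\
 s(n,\rho)&=(1+o(1))\,F(n,\rho) && (n^5\le\rho\le\alpha_{n+1}),
\end{align*}
where
\[
 F(n,\rho)=n+\frac{\ln(\alpha_{n+1}/\rho)}{\ln\ln\rho}.
\]
Table~\ref{tab} lists some cases. The upper bounds hold for all simple
games, and the lower bounds are attained by monotone games.

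\begin{table}[htb]
\centering
\caption{Distinct coalitions needed for a factor $\rho$
($C,\theta,\beta$ are constants).}\label{tab}
\medskip
\begin{tabular}{ll|l}
\hline
factor $\rho$ & & $s(n,\rho)$, up to a factor $1+o(1)$\\
\hline
$1$ & & $\frac12\,n\log_2 n$\\
$n^C$ & $(C\ge5)$ & $\frac12\,n\ln n/\ln\ln n$\\
$\exp(n^\theta)$ & $(0<\theta\le1)$ & $n+n/(2\theta)$\\
$\alpha_{n+1}^{\beta}$ & $(0<\beta\le1)$ & $(3-\beta)n/2$\\
\hline
\end{tabular}
\end{table}

The closest earlier work concerns sparse integer solutions of a system
$A\Vec x=\Vec b$ with a fixed right-hand side. Eisenbrand and
Shmonin~\cite{ES} and Aliev et al.~\cite{ADOO} bounded the support of a
sparsest non-negative solution. Our upper bound for $\rho=1$ is a direct
consequence of~\cite{ADOO}. Bounds in terms of prime factors of
determinants appear in~\cite{AADO,DL}, mainly for solutions without sign
constraints. Our problem keeps non-negativity, but allows $\Vec b$ to be
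multiplied by an integer $t\le\rho$.

In Section~\ref{few}, we give a rounding method that is asymptotically
optimal when $\rho\ge n^5$ and $\ln\rho=n^{o(1)}$. For larger $\rho$, its
additive error $O(n)$ matters. In Section~\ref{elim}, we remove this error
by eliminating coalitions one at a time from a large set of solutions.

Matrices with 0--1 entries can imitate coefficients of size about $\sqrt n$
in each row, as is known from coin weighing~\cite{Lind} and from
ill-conditioned matrices~\cite{AV}. A lower bound for games must also
control all the coalitions that are not columns of the chosen matrix.
The usual device is to label the coalitions that exactly meet a
quota~\cite{TZ99,GS}. We use it in the form given by Han~\cite{Han}, from
whom we also borrow an encoding of products and the use of two addresses
for a table.

In Section~\ref{games}, we combine these devices with affine planes to
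realize many independent equality systems in one game.
In Section~\ref{many}, we apply this construction to two standard examples
from the literature on sparse solutions, powers of two and products of
primes, and obtain the matching lower bounds.

Throughout, $n$ is sufficiently large and $\ell=\ln n$. Asymptotic
notation is uniform in the game and in $\rho$.

\section{Trading Transforms with Few Distinct Coalitions}\label{few}

This section and the next do not assume monotonicity. Fix a non-weighted
game $G$, and let $\chi(S)$ be the characteristic vector of a coalition
$S$. Certificates of size $t\,\tau(G)$ correspond to the non-negative
integer solutions of
\[
 \mbox{D: }\quad
 \sum_{S\in{\cal W}}x_S\chi(S)-\sum_{S\in{\cal L}}x_S\chi(S)=\Vec0,\quad
 \sum_{S\in{\cal W}}x_S=t\,\tau(G),\quad
 \sum_{S\in{\cal L}}x_S=t\,\tau(G).
\]
This is a scaled form of the system D1 of~\cite{KM}. We write it as
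$A\Vec x=t\Vec b$. The matrix $A$ has $n+2$ rows and entries $0,\pm1$.
The number of distinct coalitions is the size of the support of $\Vec x$.
A {\em relation} is an integer vector $\Vec h$ with $A\Vec h=\Vec0$.
Its components sum to zero, so a non-zero relation has a negative
component.

For a lattice $L\subseteq\Int^m$, let $\det L$ be its covolume in its own
span; thus $\det L\ge1$. Let $g_i(L)$ be the greatest common divisor of
the $i$-th components of its vectors. We recall some known facts.

\begin{lemma}\label{lattice}
Let $L\subseteq\Int^m$ be a lattice of rank $r\ge1$.
\begin{description}
\item[(c1)] Some non-zero $\Vec h\in L$ satisfies
 $\|\Vec h\|_\infty\le(\det L)^{1/r}$.
\item[(c2)] If $g_i(L)\ne0$, then $\{\Vec h\in L\mid h_i=0\}$ has rank
 $r-1$ and determinant at most $\det L/g_i(L)$.
\item[(c3)] Suppose that $L$ does not contain $r$ linearly independent
 vectors of Euclidean length at most $\Lambda$. Then some $\Vec f$ with
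 $\|\Vec f\|_2\le r/\Lambda$ has integer inner products with all vectors
 of $L$, and $L\cap\Vec f^\perp$ has rank $r-1$ and determinant at most
 $(r/\Lambda)\det L$.
\item[(c4)] The relations supported on $m$ given columns of $A$ form a
 lattice of rank at least $m-n-2$ and determinant at most $m^{(n+2)/2}$.
\end{description}
\end{lemma}

\Proof
Central sections of the unit cube have volume at least one~\cite{Vaaler},
so Minkowski's theorem gives (c1). A primitive vector $\Vec f$ of the dual
lattice $L^*$ satisfies $\det(L\cap\Vec f^\perp)=\|\Vec f\|_2\det L$.
For (c2), take the projection of $\Vec e_i/g_i(L)$ onto the span of $L$.
For (c3), take a shortest non-zero vector of $L^*$ and use Banaszczyk's
inequality $\lambda_r(L)\lambda_1(L^*)\le r$ for successive
minima~\cite{Ban}. In (c4), the determinant is at most
$\sqrt{\det(A'A'^{\top})}$, where $A'$ is a maximal set of independent rows
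of the submatrix~\cite{BV}. Each row has length at most $\sqrt m$.
\QED

The next bound follows from~\cite{ADOO}; we include the short argument.

\begin{theorem}\label{exact}
We have $s(n,1)\le\frac12\,n\log_2n+O(n\ln\ell)$.
\end{theorem}

\Proof
Take a non-negative integer solution of $A\Vec z=\Vec b$ whose support has
the least size $m$. The support carries no non-zero relation with entries
$0,\pm1$, because adding it repeatedly would reduce the support.
Thus (c1) and (c4) give $2^{m-n-2}\le m^{(n+2)/2}$. This implies
$m=O(n\ell)$, and substituting this estimate on the right gives the claim.
\QED

From now until the end of Section~\ref{elim}, we keep only the columns in
the support of this $\Vec z$. Hence $A$ has $m\le n\ell$ columns and
$\Vec z\ge\Vec1$. Put
\[
 \Delta=(n\ell)^{(n+2)/2},\qquad\mbox{so that}\qquad
 \ln\Delta=(\tfrac12+o(1))\,n\ell .
\]
This number bounds the determinants in (c4). By Hadamard's inequality,
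it also exceeds $\alpha_{n+1}$. We denote the least common multiple of
$1,\ldots,M$ by $Q_M$, and recall that $Q_M\le3^M$~\cite{Hanson}.

\begin{theorem}\label{round}
For every integer $M\ge2$,
\[
 s(n,\,n^4e^{2M})\le\frac{\ln\Delta}{\ln M}+3n+2 .
\]
\end{theorem}

\Proof
Let $J$ be a maximal set of columns that carries no non-zero relation with
$\|\Vec h\|_\infty\le M$. By (c1) and (c4), $|J|\le n+2+\ln\Delta/\ln M$.
For each $i\notin J$, maximality gives a relation $\Vec h^{(i)}$ supported
on $J\cup\{i\}$ with $h^{(i)}_i\ne0$ and $\|\Vec h^{(i)}\|_\infty\le M$.
These relations are linearly independent.

Let $V\subseteq\Real^m$ be the span of the relations with
$\|\Vec h\|_\infty\le n$. The preceding argument, with $n$ in place of
$M$, shows that $V$ has codimension at most $2n$. Hence the system
\[
 \Vec y\in\Vec z+V,\qquad\Vec y\ge\Vec0,\qquad y_j=z_j\quad(j\in J)
\]
has a basic feasible solution with at most $2n$ positive components
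outside $J$. Put $T=2m^2nM$. Express $T(\Vec y-\Vec z)$ in a basis of $V$
chosen among its generating relations, and round the coefficients. We
obtain an integer vector $\Vec u$ with $A\Vec u=T\Vec b$ and
$\|\Vec u-T\Vec y\|_\infty\le mn$.

The set $I=\{i\notin J\mid|u_i|\le mn\}$ contains every $i\notin J$ with
$y_i=0$ or $u_i<0$. The vector
\[
 \Vec x=Q_M\Bigl(\Vec u-\sum_{i\in I}\frac{u_i}{h^{(i)}_i}\,
 \Vec h^{(i)}\Bigr)
\]
is integral, vanishes on $I$, and satisfies $A\Vec x=Q_MT\Vec b$.
For $j\in J$, we have $x_j/Q_M\ge T-mn-m^2nM\ge0$. Thus $\Vec x\ge\Vec0$,
and its support has size at most $|J|+2n$. Finally,
$Q_MT\le n^4M3^M\le n^4e^{2M}$.
\QED

\section{Elimination Method}\label{elim}

Moving a solution along a relation $\Vec h$ eliminates some component $i$,
at the cost of a denominator of at most $|h_i|$. To avoid paying for the
same denominator many times, we correct the resulting point by another
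relation. The correction can violate non-negativity when a second component
is also small. We therefore move many solutions together and show by
counting that this is rare.

\begin{theorem}\label{elimination}
Assume $\exp(\exp\sqrt\ell\,)\le\rho\le\alpha_{n+1}$, and put
$M=\lfloor\ell^{-6}\ln\rho\rfloor$. Then
\[
 s(n,\rho)\le n+\frac{\ln(\Delta/\rho)}{\ln M}+O(n/\ell).
\]
\end{theorem}

\Proof
Put $\Lambda=\lceil\exp(\ell^2)\rceil$, $T=\lceil\exp(\ell^5)\rceil$, and
$\sigma=n/\ell$. Note that $2\le M\le n$.

If the set $\{i\mid z_i>\Lambda\}$ carries a non-zero relation with
$\|\Vec h\|_\infty\le\Lambda$, we add $\Vec h$ to $\Vec z$ until this set
shrinks. This keeps $\Vec z\ge\Vec1$. We may therefore assume that every
such relation has a non-zero component in $I=\{i\mid z_i\le\Lambda\}$.

A {\em state} consists of a lattice $L$ of relations, an integer $t\ge T$,
and a non-empty set ${\cal X}$ of non-negative integer solutions of
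$A\Vec x=t\Vec b$ that lie in one coset of $L$. We denote the rank of $L$
by $r$.

\medskip\noindent{\em Operations.}
Whenever (c3) applies, we {\em slice}: we replace $L$ by
$L\cap\Vec f^\perp$, and ${\cal X}$ by a largest part of it lying in one
coset of the new lattice. Thus, before any other operation, $L$ contains
independent vectors $\Vec u_1,\ldots,\Vec u_r$ of length at most $\Lambda$.
To start, we take the lattice of all relations, slice it as long as
possible, and set $t=T$ and
\[
 {\cal X}=\Bigl\{T\Vec z+\sum_jc_j\Vec u_j\ \Big|\
 c_j\in\Int,\ 0\le c_j\le T/(m\Lambda)\Bigr\}.
\]

The other operations begin with a non-zero $\Vec h\in L$ satisfying
$\|\Vec h\|_\infty\le\Lambda$, to be chosen later. Choose its sign so that
$\sum_{i\in I}h_i\le0$. Then $\Vec h$ has a negative component in $I$.
We {\em push} each $\Vec x\in{\cal X}$ to the last non-negative vector in
the sequence $\Vec x,\Vec x+\Vec h,\Vec x+2\Vec h,\ldots$.
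Let $i$ be a component with $h_i<0$ that reaches zero first on this real
ray. The pushed point satisfies
\begin{equation}\label{pushed}
 a:=x_i<|h_i|\qquad\mbox{and}\qquad\Vec x-(a/h_i)\Vec h\ge\Vec0 .
\end{equation}
Let ${\cal Y}$ be a largest set of pushed points with the same pair
$(i,a)$. It lies in one coset of $L'=\{\Vec u\in L\mid u_i=0\}$.
Call a component $j$ {\em mobile} if $g_j(L')\ne0$.

If at least half of the points of ${\cal Y}$ have a mobile component less
than $\Lambda^3$, we {\em freeze}. We choose the most frequent pair of such
a component $j$ and its value, and keep the points having this pair.
The new lattice is $\{\Vec u\in L'\mid u_j=0\}$, of rank $r-2$.

Otherwise we {\em eliminate}, using a positive integer $k$ such that
$g_i(L)$ divides $ka$, also to be chosen later. Let ${\cal Y}'$ consist of
the points of ${\cal Y}$ whose mobile components are all at least
$\Lambda^3$. The set $\{\Vec w\in L\mid w_i=-ka\}$ is a coset of $L'$, and
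its affine hull contains $-(ka/h_i)\Vec h$. It splits into $k^{r-1}$ cosets
of $kL'$. The vectors $h_i\Vec u_j-(\Vec u_j)_i\Vec h$ belong to $L'$, span
the same space as $L'$, and have entries of absolute value at most
$2\Lambda^2$. By rounding coefficients, we can therefore choose one
$\Vec w$ from each of these cosets with
\[
 \|\Vec w+(ka/h_i)\Vec h\|_\infty\le km\Lambda^2,
 \qquad\mbox{and hence}\qquad\|\Vec w\|_\infty\le k\Lambda^3 .
\]
The new state consists of $L'$, the integer $kt$, and all points
$k\Vec x+\Vec w$ with $\Vec x\in{\cal Y}'$ and $\Vec w$ so chosen.
These $k^{r-1}|{\cal Y}'|$ points are distinct, because the vectors
$k\Vec x$ are congruent modulo $kL'$ and the vectors $\Vec w$ are not.
Their mobile components are non-negative by the choice of ${\cal Y}'$.
Their other components agree with those of $k(\Vec x-(a/h_i)\Vec h)$, and
are non-negative by~(\ref{pushed}).

After an elimination, both the points and the lattice vanish in component
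$i$, and this remains true later. Since $h_i\ne0$, different eliminations
concern different components.

\medskip\noindent{\em Numbers of operations.}
Every operation reduces $r$, so there are at most $m$ operations.
None of them increases $\det L$, and each slice divides it by at least
$\Lambda/m$. Thus the number of slices is at most
$\ln\Delta/\ln(\Lambda/m)=O(n/\ell)$.

To count freezes, we follow a normalized point $\Vec x/t$. It starts
within distance one of $\Vec z$ in the maximum norm. A push does not
increase the sum of its components in $I$, and passing from $\Vec x$ to
$k\Vec x+\Vec w$ changes each normalized component by at most $\Lambda^3$.
Hence that sum never exceeds $m(\Lambda+1)+m^2\Lambda^3\le\Lambda^4$.
As $\Vec h$ has a negative component in $I$, a push adds $\Vec h$ at most
$t\Lambda^4$ times. Therefore, at all times,
\[
 \|\Vec x/t-\Vec z\|_\infty\le1+m(\Lambda^5+\Lambda^3).
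\]
In each state, every component thus ranges over at most $\Lambda^6t$
consecutive integers. Some $r$ components determine a point of ${\cal X}$,
and so
\[
 \delta:=|{\cal X}|/(\Lambda^6t)^r\le1 .
\]
Initially $\delta\ge(m\Lambda^7)^{-r}\ge\Lambda^{-8m}$.

In a slice, $\Vec f^\top\Vec x$ takes at most
$m^{3/2}\Lambda^5t+1\le\Lambda^6t$ values on ${\cal X}$, so $\delta$ does
not decrease. A push sends at most $\Lambda^6t$ points to the same point,
so $|{\cal Y}|\ge|{\cal X}|/(m\Lambda^7t)$. It follows that an elimination
divides $\delta$ by at most $2m\Lambda\le\Lambda^2$, whatever $k$ is.
A freeze multiplies $\delta$ by at least
\[
 \frac{(\Lambda^6t)^2}{m\Lambda^7t\cdot2m\Lambda^3}\ge T .
\]
Hence there are at most $10m\ln\Lambda/\ln T=O(n/\ell^2)$ freezes.

The lattice of all relations has rank at least $m-n-2$. Thus a state of
rank $r$ is reached after at least $m-n-r-O(n/\ell)$ eliminations, and
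each of its points satisfies
\begin{equation}\label{support}
 |\mbox{supp}(\Vec x)|\le n+r+O(n/\ell).
\end{equation}
It remains to choose $\Vec h$ and $k$ so that $r$ becomes small while
$t\le\rho$.

\medskip\noindent{\em First stage.}
We continue while $r\ge r_1:=\ln\Delta/\ln M+\sigma$. Call a component $j$
{\em blocked} if $0<g_j(L)\le M$ and $g_j(L)$ does not divide $x_j$.
This does not depend on the choice of $\Vec x\in{\cal X}$.

Suppose that at most $\sigma$ components are blocked. By (c2), the
sublattice vanishing on them has rank at least $\ln\Delta/\ln M$ and
determinant at most $\Delta$. We choose $\Vec h$ in it with
$\|\Vec h\|_\infty\le M$ by (c1). The component $i$ in~(\ref{pushed}) is
not blocked and has $0<g_i(L)\le M$, so we may take $k=1$.
If more than $\sigma$ components are blocked, we choose any non-zero
$\Vec h\in L$ with $\|\Vec h\|_\infty\le M$ and take $k=Q_M$.

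Let $j$ be blocked just before an elimination with $k=Q_M$, and put
$g=g_j(L)\ge2$. Afterwards $g$ divides $x_j$ in every state, since
$g$ divides $Q_M$ and all later lattices are contained in $L$.
Hence $j$ can be blocked again only after $g_j(L)$ has become a proper
multiple of $g$. So each component is blocked at no more than $\log_2M$
of these eliminations. Their number is at most
$m\log_2M/\sigma\le2\ell^3$. The value $t_1$ of $t$ at the end of the stage
satisfies
\[
 \ln t_1\le\ln T+2\ell^3M\ln3=O(\ell^{-3}\ln\rho).
\]
In particular, $t_1\le\rho$ and $\ln t_1=O(n/\ell^2)$.

\medskip\noindent{\em Second stage.}
We continue while $r\ge\sigma$ and $t\le\rho/\Lambda$. We choose $\Vec h$
by (c1) and take $k=g_i(L)$. Then
\[
 k\le\|\Vec h\|_\infty\le(\det L)^{1/r}\le\Delta^{1/\sigma}\le\Lambda ,
\]
so $\Vec h$ is admissible and $t$ never exceeds $\rho$.
Put $D=\ln(\Delta t_1/t)$. By (c2), the inequality $\ln\det L\le D$ holds
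throughout the stage. An elimination therefore reduces $D$ by at most
$D/r$, while it reduces $r$ by one. The other operations reduce $r$ and
leave $D$ unchanged. Thus $D$ stays positive and $r/D$ never increases,
which gives
\[
 r\le\frac{r_1D}{\ln\Delta}\le\frac{D}{\ln M}+\sigma .
\]
When the stage ends, either $r<\sigma$ or
$D\le\ln(\Delta/\rho)+\ln t_1+\ln\Lambda$. In both cases,
(\ref{support}) yields the theorem.
\QED

\section{Simple Games Defined by Linear Equality Systems}\label{games}

We first turn a collection of 0--1 systems into a game. The leading term
in the number of players will be the total number of rows.

\begin{lemma}\label{realize}
There is an absolute constant $c_0$ with the following property.
Let $K,d,\mu,\lambda$ be positive integers. For each
$B\in\{1,\ldots,K\}^2$, let $A_B$ be a $d\times\mu$ 0--1 matrix and
$\Vec z_B$ a non-negative integer vector with
$\Vec1^\top\Vec z_B<2^\lambda$. If
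\[
 n\ge K^2d+c_0(Kd+K\mu+K^2\lambda),
\]
then there is a monotone game $G$ with $n$ players and
$\tau(G)=2(K^2+2)(2^\lambda-1)$ such that the following holds.
Every certificate has size $t\,\tau(G)$ for a positive integer $t$, and
gives non-negative integer vectors $\Vec x_B$ with
$A_B\Vec x_B=tA_B\Vec z_B$. It contains at least
$\sum_B|\mbox{\rm supp}(\Vec x_B)|$ distinct coalitions.
\end{lemma}

\Proof
Append a zero column to each $A_B$, and extend $\Vec z_B$ so that
$\Vec1^\top\Vec z_B=2^\lambda-1$. Write
$A_B\Vec z_B=\sum_{j=0}^{\lambda-1}2^j\Vec c_{B,j}$ with 0--1 vectors
$\Vec c_{B,j}$. Consider the following system H in non-negative integers:
\begin{gather}
 A_B\Vec x_B=\sum_jy_{B,j}\Vec c_{B,j}\quad(\forall B),\label{Hdata}\\
 \sum_l\Vec1^\top\Vec x_{(k,l)}=\sum_{l,j}y_{(k,l),j}\quad(1\le k\le K),
 \qquad\sum_j(u_j+u'_j)=v,\label{Hgroup}\\
 u_j=y_{B,j}\ \ (\forall B,j),\quad u'_j=y_{(1,1),j}\ \ (\forall j),\quad
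 u_{j-1}+u'_{j-1}=y_{(1,1),j}\ \ (j\ge1).\label{Hlink}
\end{gather}
All coefficients are $0$ or $1$, and each variable occurs only on the left
or only on the right. With $t=u_0$, every solution has $y_{B,j}=2^jt$, and
hence $A_B\Vec x_B=tA_B\Vec z_B$. By~(\ref{Hgroup}), its variables sum to
$2(K^2+2)(2^\lambda-1)t$. There is a solution with $t=1$.

Each variable occurs in exactly one equality of~(\ref{Hgroup}), which we
call its {\em group}; the last equality is group $0$. We also divide the
variables into {\em classes}. For fixed $l$ and $i$, the $i$-th components
of $\Vec x_{(1,l)},\ldots,\Vec x_{(K,l)}$ form a class. Every other
variable is a class by itself. A variable is determined by its class and
its group. For a class $\beta$, let $l(\beta)$ be the common second index
of the pairs $B$ of its variables, with $l(\beta)=1$ in group $0$.

Introduce a coordinate $P_\beta$ for each class, and coordinates
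$V_{k,l,i}$, $U_k$, and $E_g$ for the scalar equalities of (\ref{Hdata}),
(\ref{Hgroup}), and (\ref{Hlink}), respectively. Each variable defines a
0--1 point that records its class and its coefficients. Each class $\beta$
defines a {\em base point}, whose only non-zero coordinate is $P_\beta=1$.
Let ${\cal F}$ be the set of all these points. Label the points of left
variables and the base points of right classes as winning, and label the
others as losing.

Consider a certificate made of points of ${\cal F}$. Balance in $P_\beta$
says that the multiplicity of the base point is the sum of the
multiplicities of the variables in $\beta$. Balance in the other
coordinates is exactly H. Thus these certificates correspond to the
non-zero solutions of H, and the size is the sum of all variables.

Next, we describe ${\cal F}$ by linear equalities. For a property of
classes, let $[\,\cdot\,]$ denote the sum of $P_\beta$ over the classes
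having it. Put $U=\sum_{k=0}^KU_k$. A 0--1 point lies in ${\cal F}$ if and
only if, for all indices,
\begin{align*}
 &\textstyle\sum_\beta P_\beta=1,\qquad U\in\{0,1\},\qquad
 [\beta\mbox{ meets group }k]-U_k\in\{0,1\},\\
 &\textstyle[l(\beta)=l]-\sum_kV_{k,l,i}\in\{0,1\},\\
 &\textstyle\sum_lV_{k,l,i}=U_k\cdot
 [\beta\mbox{ occurs in row $i$ of (\ref{Hdata}) for }B=(k,l(\beta))],\\
 &E_g=U\cdot[\beta\mbox{ occurs in equality $g$ of (\ref{Hlink})}].
\end{align*}
Indeed, the first line selects a class and at most one of its variables,
and the other lines then determine all remaining coordinates.
For $X,Y\in\{0,1\}$, the condition $Z=XY$ holds if and only if
$Z$, $X-Z$, $Y-Z$, and $X+Y-Z$ all lie in $\{0,1\}$
(see~\cite[Section~2.3]{Han}). Apart from $\sum_\beta P_\beta=1$, we thus
have $O(Kd+K^2\lambda)$ conditions, each requiring an affine function to
lie in $\{0,1\}$.

Add a coordinate equal to each of these affine functions. The number of
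coordinates is now $K^2d+O(Kd+K\mu+K^2\lambda)$. Add coordinates equal to
zero until there are $n$. The new coordinates are affine functions of the
old ones, so the certificates made of ${\cal F}$ are unchanged. Now
${\cal F}$ is the set of 0--1 solutions of a linear equality system in
which every coordinate occurs. A generic linear combination
$\Vec w^\top\Vec\xi=q$ of these equalities has the same 0--1 solutions,
and no $w_i$ is zero. Complementing the coordinates with $w_i<0$ preserves
trading transforms, so we may assume $\Vec w>\Vec0$.

Let coalitions of weight above $q$ win, let those of weight below $q$ lose,
and use our labels on ${\cal F}$. The game is monotone, because the weights
are positive and $|{\cal F}|\ge2$. The two halves of a certificate have the
same total weight, so all its coalitions lie in ${\cal F}$. Distinct
variables give distinct coalitions, and the lemma follows.
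\QED

The next lemma produces large coefficients with few additional rows.

\begin{lemma}\label{plane}
Let $p$ be a prime and $1\le R\le p$ an integer. There is a linear map
$\Phi:\Int^{p^2+Rp}\to\Int^{p^2}$ such that $a\Vec e_\gamma$ is the image
of a 0--1 vector for every unit vector $\Vec e_\gamma$ and every
$a\in\{-1,0,\ldots,R\}$.
\end{lemma}

\Proof
Index the coordinates by the $p^2$ points of the affine plane of order $p$
and the $Rp$ lines of $R$ parallel classes. For a point $\gamma$, put
\[
 \Phi(\Vec v)_\gamma=\sum_{J\ni\gamma}v_J-v_\gamma ,
\]
where $J$ ranges over those lines. For $a\ge0$, choose $a$ lines through
$\gamma$. Let $\Vec v$ indicate these lines and all their points other than
$\gamma$. Any other point lies on at most one chosen line, so
$\Phi(\Vec v)=a\Vec e_\gamma$. For $a=-1$, let $\Vec v$ indicate the point
$\gamma$ alone.
\QED

\begin{theorem}\label{systems}
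For every integer $\eta$ with $1\le\eta\le\ell$, there are integers
$\Gamma=(1-o(1))\,n/\eta$ and $R=n^{1/2-o(1)}\le\sqrt n$ with the following
property. Let $C_1,\ldots,C_\Gamma$ be $\eta\times\nu$ matrices with
entries in $\{-1,0,\ldots,R\}$, where $\nu\le2\eta\ell$. Let $\Vec z$ be a
non-negative integer vector with $\Vec1^\top\Vec z\le\ell^2$.
Then there is a monotone game $G$ with $n$ players and
$\tau(G)=O(n\ell^2)$ such that every certificate has size $t\,\tau(G)$ for
a positive integer $t$, and gives non-negative integer vectors
$\Vec x_\gamma$ with
\[
 C_\gamma\Vec x_\gamma=tC_\gamma\Vec z\quad(1\le\gamma\le\Gamma),\qquad
 \sum_\gamma\Vec1^\top\Vec x_\gamma=t\,\Gamma\,\Vec1^\top\Vec z .
\]
The certificate contains at least
$\sum_\gamma|\mbox{\rm supp}(\Vec x_\gamma)|$ distinct coalitions.
\end{theorem}

\Proof
Choose a prime $p$ between $\sqrt n/\ell^3$ and $2\sqrt n/\ell^3$, and put
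\[
 R=\lfloor p/\ell\rfloor,\qquad
 K=\bigl\lfloor(1-\ell^{-1/2})\sqrt{n/\eta}\,/p\bigr\rfloor,\qquad
 \Gamma=K^2p^2 .
\]
Then $\ell^{5/2}/3\le K\le\ell^3$. Divide the matrices into $K^2$ blocks
$B$ of $p^2$ matrices, and index the matrices of each block by the points
of the plane. In each column of $C_\gamma$, replace every entry $a$ by a
0--1 preimage of $a\Vec e_\gamma$ under $\Phi$, and append an entry $1$.
The columns obtained from block $B$ form a 0--1 matrix $A_B$ with
$d=\eta(p^2+Rp)+1$ rows and $\mu=\nu p^2$ columns. Let $\Vec z_B$ consist
of $p^2$ copies of $\Vec z$. Applying $\Phi$ to each of the $\eta$ parts of
$A_B\Vec x_B=tA_B\Vec z_B$ gives $C_\gamma\Vec x_\gamma=tC_\gamma\Vec z$.
The last rows give the remaining equality.

Take the least $\lambda$ with $2^\lambda>p^2\ell^2$. We have
$K^2d\le(1-\ell^{-1/2})n$ and $Kd+K\mu+K^2\lambda=O(n\ell^{-3/2})$.
Hence Lemma~\ref{realize} applies, and
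$\tau(G)=O(K^2p^2\ell^2)=O(n\ell^2)$.
\QED

\section{Trading Transforms with Many Distinct Coalitions}\label{many}

We begin with certificates of minimum size.

\begin{theorem}\label{lowexact}
There is a non-weighted monotone game $G$ with $n$ players in which every
certificate of size less than $2\tau(G)$ contains at least
$(\frac12-o(1))\,n\log_2n$ distinct coalitions.
\end{theorem}

\Proof
Apply Theorem~\ref{systems} with $\eta=1$,
$\nu=\lfloor\log_2R\rfloor+1$, $C_\gamma=(1,2,\ldots,2^{\nu-1})$, and
$\Vec z=\Vec1$. A certificate of size less than $2\tau(G)$ has $t=1$.
Each $\Vec x_\gamma$ then expresses $2^\nu-1$ as a sum of powers of two.
Merging equal terms shows that $\Vec1^\top\Vec x_\gamma\ge\nu$, with
equality only for $\Vec x_\gamma=\Vec1$. These sums add up to $\Gamma\nu$,
so equality holds for every $\gamma$. The certificate therefore contains
at least $\Gamma\nu$ distinct coalitions.
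\QED

For the remaining range, we note that
\begin{equation}\label{error}
 n\ell/\ln\ln\rho=O(F(n,\rho))\qquad(n^5\le\rho\le\alpha_{n+1}).
\end{equation}
This follows from the second term of $F$ when $\rho\le\alpha_{n+1}^{1/2}$.
Otherwise $\ln\ln\rho\ge\ell$, and it follows from the first term.

\begin{theorem}\label{low}
Assume $n^5\le\rho\le\alpha_{n+1}$. There is a monotone game $G$ with $n$
players and $\tau(G)=O(n\ell^2)$ in which every certificate of size at most
$\rho\,\tau(G)$ contains at least $(1-o(1))F(n,\rho)$ distinct coalitions.
\end{theorem}

\Proof
Take $\Gamma$ and $R$ from Theorem~\ref{systems} with
$\eta=\lceil\ln\ell\rceil$. Put $M=\eta\ln\rho$ and
$r=\lfloor\eta\ln R/\ln M\rfloor$. Then
$\ln M=(1+o(1))\ln\ln\rho\le(1+o(1))\ell$, so $r\to\infty$.
By the prime number theorem, the interval $(M/2,M]$ contains
$\Pi=(\frac12+o(1))M/\ln M$ primes, and $\Pi\ge r$ because
$\ln\rho\ge5\ell$. Deal these primes cyclically, giving $r$ successive
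primes to each $\gamma$. Each $\gamma$ receives distinct primes, and each
prime is used at most $\Gamma r/\Pi+1$ times.

Let $\gamma$ receive $\pi_1,\ldots,\pi_r$, and put
$a_i=\prod_{j\ne i}\pi_j<R^\eta$. Index the rows of $C_\gamma$ by
$0,\ldots,\eta-1$. Its first $r$ columns list the digits of
$a_1,\ldots,a_r$ in base $R$. Its other columns are
$R\Vec e_{j-1}-\Vec e_j$ for $1\le j<\eta$. Let $\Vec z$ equal $1$ on the
first $r$ columns and $2r$ on the others. Since $r\le\eta\ell$, the
assumptions of Theorem~\ref{systems} hold.

Consider a certificate of size $t\,\tau(G)$ with $t\le\rho$, and write
$\Vec x_\gamma=(x_1,\ldots,x_r,y_1,\ldots,y_{\eta-1})^\top$.
Multiply row $k$ of $C_\gamma\Vec x_\gamma=tC_\gamma\Vec z$ by $R^k$.
Summing all rows, or only the rows $k<j$, gives
\begin{gather}
 \sum_ia_i(x_i-t)=0,\label{all}\\
 y_j=2rt-\sum_i\frac{a_i\bmod R^j}{R^j}\,(x_i-t)\qquad(1\le j<\eta).
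 \label{carry}
\end{gather}
Any two of the $a_i$ differ by a factor less than two, so (\ref{all})
implies $\sum_ix_i<2rt$. Hence every $y_j$ is positive by~(\ref{carry}).
Reducing (\ref{all}) modulo $\pi_i$ gives $x_i\equiv t\pmod{\pi_i}$.
Thus $x_i$ is positive unless $\pi_i$ divides $t$.

At most $\omega=\ln\rho/\ln(M/2)$ of our primes divide $t$, and
$\omega/\Pi=O(1/\eta)=o(1)$. The number of distinct coalitions is
therefore at least
\begin{align*}
 &\Gamma(\eta-1)+\Gamma r-\omega(\Gamma r/\Pi+1)\\
 &\qquad=(1-o(1))\Bigl(n+\frac{n\ell}{2\ln\ln\rho}\Bigr)
 -(1+o(1))\frac{\ln\rho}{\ln\ln\rho}.
\end{align*}
By~(\ref{error}), this equals $(1-o(1))F(n,\rho)$.
\QED

We can now combine the upper and lower bounds.

\begin{theorem}\label{main}
We have $s(n,\rho)=(\frac12+o(1))\,n\log_2n$ for $1\le\rho<2$, and
\[
 s(n,\rho)=(1+o(1))\left(n+\frac{\ln(\alpha_{n+1}/\rho)}{\ln\ln\rho}\right)
\]
uniformly for $n^5\le\rho\le\alpha_{n+1}$. Both statements remain true if
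only monotone games are considered.
\end{theorem}

\Proof
Theorems~\ref{exact} and~\ref{lowexact} give the first statement, and
Theorem~\ref{low} gives the lower bound in the second.

If $\ln\ln\rho\le\sqrt\ell$, apply Theorem~\ref{round} with
$M=\lfloor\frac1{10}\ln\rho\rfloor$. Then $n^4e^{2M}\le\rho$.
In this range $n=o(F(n,\rho))$ and $\ln\rho=o(n)$, so the bound is
$(1+o(1))F(n,\rho)$. Otherwise, apply Theorem~\ref{elimination}.
There $\ln M=(1-o(1))\ln\ln\rho$ and $\ln(\Delta/\alpha_{n+1})=o(n\ell)$,
so (\ref{error}) gives the same bound.
\QED

Finally, we fix the number of coalitions instead of the factor.
For $s\ge n+2$, let $\tau_s(G)$ be the smallest size of a certificate with
at most $s$ distinct coalitions. The construction in~\cite{KM} gives
$\tau_s(G)\le\alpha_{n+1}$.

\begin{corollary}
There are monotone games with $n$ players, $\tau(G)=O(n\ln^2n)$, and
$\tau_{n+2}(G)=\alpha_{n+1}^{1-o(1)}$. For a constant $c>1$, the maximum of
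$\tau_{cn}(G)/\tau(G)$ over non-weighted games with $n$ players is
\[
 \alpha_{n+1}^{\,3-2c+o(1)}\quad(1<c<3/2),\qquad
 \exp\bigl(n^{1/(2c-2)+o(1)}\bigr)\quad(c\ge3/2).
\]
\end{corollary}

\Proof
For fixed $0<\varepsilon<1$ and $\rho=\alpha_{n+1}^{1-\varepsilon}$,
Theorem~\ref{low} requires $(1+\varepsilon/2-o(1))n>n+2$ distinct
coalitions. Letting $\varepsilon$ tend to zero slowly proves the first
statement. The maximum in the second statement is at most $\rho$ exactly
when $s(n,\rho)\le cn$, and it never exceeds $\alpha_{n+1}$.
Apply Theorem~\ref{main} with $\rho=\alpha_{n+1}^\beta$ and
$\rho=\exp(n^\theta)$, as in Table~\ref{tab}.
\QED

\section{Conclusion}

We compared two measures of a certificate of non-weightedness: its size
and its number of distinct coalitions. Basic feasible solutions use at most
$n+2$ coalitions, but all of them can miss the minimum size by a factor
$\alpha_{n+1}^{1-o(1)}$. With $cn$ coalitions, the exponent of
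$\alpha_{n+1}$ in the worst factor decreases linearly and reaches zero at
$c=3/2$. For each larger constant $c$, the factor is still exponential in
a positive power of $n$. A factor $n^C$, for a constant $C\ge5$, requires
$(\frac12+o(1))\,n\ln n/\ln\ln n$ distinct coalitions in the worst case,
and the minimum size requires $(\frac12+o(1))\,n\log_2n$.

We have not determined $s(n,\rho)$ for $2\le\rho<n^5$. It lies between the
last two quantities, which differ by a factor of order $\ln\ln n$.
Our upper bounds are also existence results, since their proofs start from
a certificate of minimum size. We do not know whether the elimination
method has an efficient counterpart.

\end{document}
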